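\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\XN}{X^{\mathrm{NE}}}
\newcommand{\XS}{X^{\mathrm{SO}}}
\newcommand{\WN}{W^{\mathrm{NE}}}
\newcommand{\WS}{W^{\mathrm{SO}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\textbf{Sharp Limits to Stable Collaboration in Social Purpose Games with Convex Marginal Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

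\begin{abstract}
\noindent
We determine how much a stable coalition of cooperators can achieve in a social purpose game with a concave social benefit and convex marginal costs that vanish at zero effort. The number of players, their benefit weights and their cost functions are otherwise arbitrary.

If all decision makers move simultaneously and there are no transfers, voluntary collaboration at most \emph{triples} total effort relative to the Nash equilibrium. This remains true with several coalitions and, in expectation, with random membership. With transfers the factor becomes $1+2\kappa$, where $\kappa$ is the ratio of the largest to the smallest benefit weight. The factor three also holds for a single coalition that acts as Stackelberg leader without transfers, provided that the elasticity of the marginal social benefit is non-decreasing. All three bounds are sharp. They establish Barrett's paradox of cooperation for this class of games without symmetry or functional forms.

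The elasticity condition cannot be dropped. Without it, leadership alone can stabilise the grand coalition in games where cooperation multiplies effort and welfare by an arbitrarily large factor.
\end{abstract}

\begin{description}
\item[Keywords:] Partial cooperation; Leadership equilibrium; Coalition stability; Paradox of cooperation; Public goods.
\item[JEL classification:] C72, D71, H41
\end{description}

\section{Introduction: What stable cooperation can achieve}

In this paper we study the \emph{social purpose games} of \citet{GMM}. In these games each player pays for her own effort and enjoys a common benefit of total effort, multiplied by an individual weight. Nash equilibrium effort is too low. \citet{GMM} argue that a stable coalition of cooperators, acting as a leader, repairs part of this shortfall, and they derive conditions for its stability. We ask how large that part can be.

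The expected answer is the \emph{paradox of cooperation} of \citet{Barrett}: self-enforcing agreements accomplish little whenever there is much to be gained. The usual way to establish it is to assume identical players and to compute the size of the stable coalition. This approach breaks down for social purpose games, because unequal players can form stable coalitions of any size.

We bound effort instead of membership. We assume throughout that the social benefit is concave and that marginal costs are convex and vanish at zero effort. Let $\XN$ be total effort in the Nash equilibrium. Suppose that all decision makers move simultaneously, that there are no transfers, and that no player gains by leaving her coalition. Then total effort $X$ obeys the \emph{rule of three}
\[
X\le 3\XN .
\]
This holds for any number of coalitions, and in expectation if membership is random. Transfers raise the factor to $1+2\kappa$, where $\kappa$ is the ratio of the extreme benefit weights (Theorem \ref{thm:sim}). Both constants are best possible. By comparison, socially optimal effort in a game with $n$ players can equal $n\XN$.

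The reason is that a member is kept in her coalition only by the effort that the others would withdraw if she left. We show that these withdrawals, summed over all potential leavers, satisfy a budget constraint that is linear in the coalition's effort. The cost of membership grows at least quadratically with effort, and overtakes the budget at three times the Nash level.

\paragraph{The role of leadership}
A leading coalition has a second means of deterrence. Once a member has left, the coalition can cut its own effort in order to push the burden onto her. We show that the rule of three survives this, for a single coalition without transfers, if the elasticity of the marginal social benefit is non-decreasing (Theorem \ref{thm:lead}). The condition covers linear, quadratic, exponential, logarithmic and power benefits. Wherever the rule of three holds, welfare is at most six times Nash welfare, and this factor tends to three as the largest player's share of the benefit tends to zero (Corollary \ref{cor:paradox}).

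For general concave benefits the conclusion is reversed. We construct games with quadratic costs and individual capacities in which leadership makes the grand coalition strictly stable and multiplies effort and welfare by any prescribed factor (Theorem \ref{thm:escape}). The order of moves alone can therefore separate a bounded gain from an unbounded one.

\paragraph{Relationship to the literature}
Internal and external stability are due to \citet{dAspremont} and were applied to environmental agreements by \citet{CS} and \citet{Barrett}. Leadership in such agreements is analysed further by \citet{DS}, and in general games by \citet{CGL}. \citet{Grabisch} give a recent overview of the literature.

Two contributions are closest to ours. \citet{FFR24} give a full analytical proof of the paradox in Barrett's parametric setting with identical players. \citet{KS} dispense with a functional form for costs, keeping identical players and linear benefits. They show that convex marginal costs limit a stable coalition to three members, whereas other cost functions support coalitions of any size. Our cost assumption is taken from their work, and their bound on membership implies the rule of three for a single coalition in their setting. \citet{FFR21} compare the two orders of moves for identical players. They find that under strategic substitutes leadership enlarges stable coalitions but leaves the paradox intact. Theorems \ref{thm:lead} and \ref{thm:escape} show how far the latter finding extends, and that it can fail.

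For unequal players, \citet{PdZ} find in a parametric model that stable coalitions without transfers can be large but gain little. \citet{FM} show, also parametrically, that asymmetry combined with transfers can overturn the paradox. Theorem \ref{thm:sim} turns the first observation into a general bound and gives the exact limit of the second effect. We are not aware of earlier bounds that hold uniformly over heterogeneous populations and non-linear benefits. Random membership is studied for identical players by \citet{HK}. Our treatment of it, by averaging an inequality that holds at every outcome, follows an idea of \citet{Roughgarden}.

\paragraph{Structure of the paper}
Section 2 works through the linear-quadratic case, which supplies the extremal examples. Section 3 introduces our classes of games and describes their equilibria. Section 4 proves the budget constraint, the bounds for the two orders of moves, and the failure of the paradox under leadership.

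\section{A motivating case: Linear benefits and quadratic costs}\label{sec:lq}

Let player $i\in N=\{1,\dots,n\}$ choose an effort $x_i\ge0$ and receive
\[
\pi_i(x)=\alpha_i\sum_{j\in N}x_j-\frac{x_i^2}{2b_i},\qquad \alpha_i,b_i>0 ,
\]
where upper bounds on effort are large enough not to bind. For $C\subseteq N$ write $A_C=\sum_{j\in C}\alpha_j$. A player on her own selects $b_i\alpha_i$. A member of a coalition $C$ that maximises its joint payoff selects $b_iA_C$. These choices are dominant, so the order of moves is immaterial. Member $i$'s payoff from staying in $C$, minus her payoff from leaving, is
\begin{equation}\label{eq:lq}
\Delta_i=\alpha_i^2\sum_{j\in C\setminus\{i\}}b_j-\tfrac12\,b_i\,(A_C-\alpha_i)^2 .
\end{equation}

\paragraph{Identical players}
If $\alpha_i=b_i=1$ for all $i$, then $\Delta_i=\frac12(|C|-1)(3-|C|)$. Only coalitions of up to three players hold together. For $n$ divisible by three we obtain the following outcomes.
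\begin{center}
\begin{tabular}{|l|cc|}
\hline
 & Total effort $X$ & $X/\XN$\\
\hline
Nash equilibrium & $n$ & $1$\\
One coalition of three & $n+6$ & $1+6/n$\\
$n/3$ coalitions of three & $3n$ & $3$\\
Social optimum & $n^2$ & $n$\\
\hline
\end{tabular}
\end{center}

\paragraph{Unequal players}
Now take two players with $\alpha_i=b_i=1$ and $m$ players with $\alpha_i=1/(3m)$ and $b_i=1/(18m^2)$. By \eqref{eq:lq}, everyone strictly prefers to stay in the grand coalition, however large $m$ is. Yet total effort is $\frac73\bigl(2+\frac1{18m}\bigr)<4.8$, while $\XN>2$. The bound of three on membership has disappeared, but the bound of three on the effort ratio has not.

\paragraph{Transfers}
For the grand coalition of any three players, \eqref{eq:lq} gives
\[
\Delta_1+\Delta_2+\Delta_3=\tfrac12\left[b_1(\alpha_2-\alpha_3)^2+b_2(\alpha_1-\alpha_3)^2+b_3(\alpha_1-\alpha_2)^2\right]\ge0 ,
\]
so transfers can always hold it together. With $\alpha=(1,\kappa,\kappa)$ and $b=(1,\epsilon,\epsilon)$ it achieves
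\begin{equation}\label{eq:tu}
\frac{X}{\XN}=\frac{(1+2\kappa)(1+2\epsilon)}{1+2\kappa\epsilon}\longrightarrow 1+2\kappa\qquad\text{as }\epsilon\downarrow0 .
\end{equation}

\section{Social purpose games with convex marginal costs}

Let $N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ selects $x_i\in[0,Q_i]$, where $Q_i>0$, and receives
\[
\pi_i(x)=\alpha_iH(X)-g_i(x_i),\qquad X=\sum_{j\in N}x_j ,
\]
with $0<\alpha_1\le\dots\le\alpha_n$.\footnote{\citet{GMM} use a common capacity and an aggregate $\sum_jh_j(x_j)$. Measuring each effort as a fraction of $Q_j$ puts our games in that form, with linear $h_j$.} Welfare is $W(x)=\sum_{i\in N}\pi_i(x)$. Superscripts NE and SO refer to the Nash equilibrium and to the maximiser of $W$. We write $t_+=\max\{t,0\}$.

\begin{definition}\label{def:classes}
Let $\Gamma$ be a game of this form.
\begin{enumerate}
\item[(i)] $\Gamma$ is a \textbf{CMC game} (a game with convex marginal costs) if
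\begin{itemize}
\item $H\colon[0,\infty)\to\mathbb R$ is continuous, concave, non-decreasing and non-constant, is continuously differentiable on $(0,\infty)$, and has $H(0)=0$;
\item each $g_i$ is continuously differentiable with $g_i(0)=g_i'(0)=0$, and $g_i'$ is strictly increasing and convex.
\end{itemize}
\item[(ii)] $\Gamma$ is \textbf{Marshallian} if it is a CMC game and, on the interval $\{X>0\mid H'(X)>0\}$, the function $H$ is twice differentiable and the elasticity
\[
\gamma(X)=-\frac{XH''(X)}{H'(X)}
\]
is non-decreasing.
\end{enumerate}
\end{definition}

The condition $g_i'(0)=0$ holds when effort is measured from an interior private optimum, as abatement is measured from business-as-usual emissions. Condition (ii) is Marshall's second law of demand, in its weak form, for the inverse demand $H'$. It holds for $X^\theta$ with $0<\theta\le1$, for $\log(1+X)$, for $1-e^{-X}$, and for a concave quadratic that is held constant beyond its maximum.

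\subsection{Supply functions and simultaneous moves}

For $t\ge0$ let $s_i(t)$ be the maximiser of $tx-g_i(x)$ on $[0,Q_i]$. In a CMC game this \emph{supply function} equals $(g_i')^{-1}(\min\{t,g_i'(Q_i)\})$. It is continuous, concave and non-decreasing, and it vanishes only at $t=0$. In particular,
\begin{equation}\label{eq:star}
s_i(\theta t)\ge\theta s_i(t)\qquad\text{for }0\le\theta\le1 .
\end{equation}

A \emph{coalition structure} is a partition $\cP$ of $N$. Let $C(j)$ denote its block containing $j$. A \emph{partial cooperative equilibrium} for $\cP$ is a profile at which each block maximises the sum of its members' payoffs, given all other efforts.

\begin{proposition}\label{prop:sim}
In a CMC game every $\cP$ has a unique partial cooperative equilibrium. Its total effort $X=X(\cP)$ satisfies $X>0$ and $H'(X)>0$, and
\begin{equation}\label{eq:foc}
x_j=s_j\bigl(A_{C(j)}H'(X)\bigr)\qquad\text{for all }j\in N .
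\end{equation}
If $\cP'$ refines $\cP$, then $X(\cP')\le X(\cP)$.
\end{proposition}

\begin{proof}
The zero profile is not an equilibrium, because $H'(0+)>0=g_i'(0)$. Each block solves a concave problem, so a profile with $X>0$ is an equilibrium exactly when \eqref{eq:foc} holds. The map $X\mapsto\sum_js_j(A_{C(j)}H'(X))$ on $(0,\infty)$ is continuous, bounded, non-increasing and positive near zero. It therefore has a unique fixed point, at which $H'>0$. Refining $\cP$ lowers this map, and hence its fixed point.
\end{proof}

The finest partition yields the Nash equilibrium and the coarsest yields the social optimum. For the remainder of the paper we write
\[
q=H'(\XN)\qquad\text{and}\qquad v_i=s_i(\alpha_iq)=x_i^{\mathrm{NE}} .
\]

\begin{proposition}\label{prop:cost}
Consider a player $i$ in a CMC game.
\begin{enumerate}
\item[(a)] Let $t>0$ and $u=s_i(t)$. Then $g_i(u)\le tu/2$. If $u\le\xi<y\le Q_i$, then
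\[
g_i(y)-g_i(\xi)\ge t\,\frac{y^2-\xi^2}{2u}.
\]
\item[(b)] Let $0<r\le q$ and $u=s_i(\alpha_ir)$. Then for every $y\in[0,Q_i]$,
\[
\frac{g_i(y)-g_i(u)}{\alpha_i}\ge r(y-u)+q\,\frac{(y-v_i)_+^2}{2v_i}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The ratio $g_i'(x)/x$ is non-decreasing, and $g_i'(u)\le t$ with equality if $u<Q_i$. Integration gives (a).

For $y\le v_i$, assertion (b) restates the optimality of $u$. For $y>v_i$, part (a) with $t=\alpha_iq$ gives
\[
\frac{g_i(y)-g_i(v_i)}{\alpha_i}\ge q(y-v_i)+q\,\frac{(y-v_i)^2}{2v_i}.
\]
Add $(g_i(v_i)-g_i(u))/\alpha_i\ge r(v_i-u)$ and use $q\ge r$.
\end{proof}

\subsection{Partial cooperative leadership equilibrium}

Now let one coalition $C$ with $|C|\ge2$ move first, after which the other players choose independently. Put
\[
F_C(p)=\sum_{j\notin C}s_j(\alpha_jp).
\]
This function is concave and non-decreasing, with $F_C(0)=0$. Suppose that $C\ne N$ supplies $Y$ in total. As in Proposition \ref{prop:sim}, the followers have a unique equilibrium. In it $x_j=s_j(\alpha_jH'(X))$, and total effort $X=X(Y)>0$ solves
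\begin{equation}\label{eq:follow}
X-F_C(H'(X))=Y .
\end{equation}
The left-hand side grows at least as fast as $X$, so $X(Y)$ is increasing and $1$-Lipschitz.

A \emph{partial cooperative leadership equilibrium} (PCLE) for $C$ is a profile in which $C$ maximises its joint payoff subject to this reaction. It exists by compactness, but need not be unique. For $C=N$ it is the social optimum. Following \citet{GMM}, we let the PCLE for a one-player coalition be the Nash equilibrium.

Capacities create kinks in $F_C$, so we state the leader's first order condition with supergradients.

\begin{proposition}\label{prop:lead}
Let $x$ be a PCLE for $C$, $|C|\ge2$, in a Marshallian game, with total effort $X$. Then $X>0$ and $p=H'(X)>0$. Moreover, there is a supergradient $\sigma\ge0$ of $F_C$ at $p$ such that
\begin{equation}\label{eq:omega}
x_j=s_j(A_C\,\omega)\quad\text{for all }j\in C,\qquad\text{where}\quad\frac1\omega=\frac1p+\frac{\gamma(X)\,\sigma}{X}.
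\end{equation}
\end{proposition}

\begin{proof}
For $C=N$ this is Proposition \ref{prop:sim}, so let $C\ne N$. If $H'(X)=0$, the followers supply nothing and some member has $x_j>0$. Reducing $x_j$ by $\epsilon$ then saves costs of order $\epsilon$ and loses benefits of order $o(\epsilon)$. Hence $p>0$.

Let $m=-H''(X)$, and let $\sigma_+\le\sigma_-$ be the right and left derivatives of $F_C$ at $p$. By \eqref{eq:follow}, the function $Y\mapsto A_CH(X(Y))$ has right derivative $\underline\lambda=A_Cp/(1+m\sigma_-)$ and, if $Y>0$, left derivative $\overline\lambda=A_Cp/(1+m\sigma_+)$.

Raising one effort is unprofitable, so $g_j'(x_j)\ge\underline\lambda>0$ for every member with $x_j<Q_j$. Thus all members supply positive effort. Lowering one effort is unprofitable, so $g_k'(x_k)\le\overline\lambda$ for all $k\in C$. Shifting effort from $k$ to $j$ is unprofitable, so $g_k'(x_k)\le g_j'(x_j)$ whenever $x_j<Q_j$. Consequently
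\[
\lambda=\max\Bigl\{\underline\lambda,\ \max_{k\in C}g_k'(x_k)\Bigr\}
\]
lies in $[\underline\lambda,\overline\lambda]$ and satisfies $x_j=s_j(\lambda)$ for all $j\in C$. Write $\lambda=A_Cp/(1+m\sigma)$ with $\sigma\in[\sigma_+,\sigma_-]$ and note that $m/p=\gamma(X)/X$.
\end{proof}

We call $\omega\le p$ the coalition's \emph{effective price}. It is the marginal benefit of effort, discounted for the followers' reaction. Under simultaneous moves the effective price is $p$ itself.

\section{The limits of endogenous collaboration}

\subsection{The retaliation budget of a coalition}

When member $i$ leaves a coalition, its weight falls by $\alpha_i$ and its effective price moves to some $\omega_i$. We call the effort that the remaining members withdraw, valued at $\omega_i$, the \emph{retaliation} against $i$. The next result limits total retaliation. It underlies all of our upper bounds.

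\begin{proposition}\label{prop:budget}
In a CMC game, let $C\subseteq N$, $0<\omega\le q$, and $x_j=s_j(A_C\,\omega)$ for $j\in C$. For each $i\in C$ take any $\omega_i\in[\omega,q]$ and put
\[
R_i=\omega_i\sum_{j\in C\setminus\{i\}}\Bigl[x_j-s_j\bigl((A_C-\alpha_i)\,\omega_i\bigr)\Bigr].
\]
Then
\[
\sum_{i\in C}(R_i)_+\le q\sum_{j\in C}\max\{v_j,\,x_j-v_j\}.
\]
\end{proposition}

\begin{proof}
For $j\in C$ and $0\le t\le A_C$ define
\[
f_j(t)=\max_{\omega\le P\le q}\ P\,\bigl[x_j-s_j\bigl((A_C-t)P\bigr)\bigr].
\]
As a maximum of convex functions of $t$, the function $f_j$ is convex. The choice $P=\omega$ shows that $f_j\ge0$, and monotonicity of $s_j$ gives $f_j(0)=0$. Hence $f_j$ is superadditive, and
\[
\sum_{i\in C}(R_i)_+\le\sum_{j\in C}\ \sum_{i\in C\setminus\{j\}}f_j(\alpha_i)\le\sum_{j\in C}f_j(A_C-\alpha_j).
\]
Writing $P=\theta q$ and using \eqref{eq:star}, we find
\[
f_j(A_C-\alpha_j)=\max_{\omega\le P\le q}P\,[x_j-s_j(\alpha_jP)]\le q\max_{0\le\theta\le1}\theta(x_j-\theta v_j).
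\]
If $x_j\ge2v_j$, the last maximum is attained at $\theta=1$ and equals $x_j-v_j$. Otherwise $\theta(x_j-\theta v_j)\le\theta(2-\theta)v_j\le v_j$.
\end{proof}

\subsection{Stable collaboration under simultaneous moves}

Let $\pi_i(\cP)$ be player $i$'s payoff in the partial cooperative equilibrium for $\cP$. Let $\cP^{-i}$ arise from $\cP$ by making $i$ a singleton, and put $\Delta_i(\cP)=\pi_i(\cP)-\pi_i(\cP^{-i})$.

\begin{definition}
A random coalition structure $\cP$ is
\begin{enumerate}
\item[(i)] \textbf{voluntary} if $\E\,\Delta_i(\cP)\ge0$ for every $i\in N$;
\item[(ii)] \textbf{voluntary with transfers} if $\sum_{i\in N}\E\,\Delta_i(\cP)\ge0$.
\end{enumerate}
\end{definition}

For a single non-random coalition, (i) is internal stability. More generally, suppose that each player either signs one of several treaties or stays alone. Every pure, mixed or coarse correlated equilibrium of this membership game satisfies (i). Condition (ii) is necessary for budget-balanced transfers among signatories to deter all exits \citep{CEF}. Since we do not impose external stability, our bounds apply in particular to all stable outcomes.

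\begin{theorem}\label{thm:sim}
Let $\Gamma$ be a CMC game and let $\kappa=\alpha_n/\alpha_1$.
\begin{enumerate}
\item[(a)] If $\cP$ is voluntary, then $\E\,X(\cP)\le3\XN$.
\item[(b)] If $\cP$ is voluntary with transfers, then $\E\,X(\cP)\le(1+2\kappa)\XN$.
\end{enumerate}
The constant in (a) is attained. The constant in (b) cannot be lowered for any $\kappa\ge1$.
\end{theorem}

\begin{proof}
We show that for every coalition structure $\cP$, every $K\ge1$ and all weights $w_i\in[1,K]$,
\begin{equation}\label{eq:master}
\sum_{i\in N}\frac{w_i}{\alpha_i}\,\Delta_i(\cP)\le Kq\,\bigl[(1+2K)\XN-X(\cP)\bigr].
\end{equation}
Taking expectations then gives (a) with $w_i=K=1$, and (b) with $w_i=\alpha_i/\alpha_1$ and $K=\kappa$.

Let $x$ be the equilibrium for $\cP$, with total effort $X$ and $p=H'(X)$. Fix a block $C$ and a member $i\in C$. Put $Z=X(\cP^{-i})$, $r=H'(Z)$ and $u=s_i(\alpha_ir)$. By Proposition \ref{prop:sim} we have $\XN\le Z\le X$, so $p\le r\le q$. Define $R_i$ as in Proposition \ref{prop:budget}, with $\omega=p$ and $\omega_i=r$. As $r\ge p$, no player outside $C$ lowers her effort when $i$ leaves. Hence
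\[
H(X)-H(Z)\le r(X-Z)\le r(x_i-u)+R_i .
\]
Subtracting the inequality of Proposition \ref{prop:cost}(b) and multiplying by $w_i$ yields
\[
\frac{w_i}{\alpha_i}\,\Delta_i(\cP)\le K(R_i)_+-q\,\frac{(x_i-v_i)_+^2}{2v_i}.
\]
Sum over all players and apply Proposition \ref{prop:budget} to each block. With $t_j=x_j/v_j-1$, the left-hand side of \eqref{eq:master} is at most
\[
q\sum_{j\in N}v_j\left[K\max\{1,t_j\}-\tfrac12(t_j)_+^2\right].
\]
The bracket is at most $K(2K-t_j)$. For $t_j\ge1$ this says that $(t_j-2K)^2\ge0$, and for $t_j\le1$ it follows from $2K-t_j\ge1$. Since $v_j(2K-t_j)=(1+2K)v_j-x_j$, we obtain \eqref{eq:master}.

Sharpness follows from the table in Section \ref{sec:lq} and from \eqref{eq:tu}.
\end{proof}

Neither the convexity of marginal costs nor the condition $g_i'(0)=0$ can be dropped.

\begin{example}
Take two identical players with $\alpha_i=1$, $H(X)=X$ and large capacities. Their coalition is voluntary, since the social optimum is symmetric and gives each at least her Nash payoff. If $g_i'(x)=x^{1/k}$, cooperation multiplies effort by $2^k$. If $g_i'(x)=1+x$, it raises total effort from $0$ to $2$.
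\end{example}

\subsection{Stable collaboration under leadership}

\begin{definition}\label{def:stable}
A PCLE $x$ for a coalition $C$ with $|C|\ge2$ is \textbf{internally stable} if for every $i\in C$ there is a PCLE $x'$ for $C\setminus\{i\}$ with $\pi_i(x)\ge\pi_i(x')$.
\end{definition}

Each leaver may be threatened with the equilibrium that is worst for her, so the next result holds for any equilibrium selection. We follow \citet{dAspremont} in testing every member.\footnote{\citet{GMM} test only the lowest ranked member. With unequal costs this is not enough. In Section \ref{sec:lq}, let $n\ge4$, let all $\alpha_i=1$, let $b_1$ be small and all other $b_i=1$. Then player 1 wants to stay in the grand coalition and everyone else wants to leave.}

\begin{theorem}\label{thm:lead}
In a Marshallian game, total effort in every internally stable PCLE satisfies $X\le3\XN$. The constant is attained.
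\end{theorem}

The proof of Theorem \ref{thm:sim} does not carry over. Under leadership an exit can lower the effective price, and it can push total effort below the Nash level. We first show that neither happens for the members who matter, if $X>3\XN$. We then show that retaining these members would exceed the retaliation budget.

\begin{proof}
The grand coalition of three identical players in Section \ref{sec:lq} attains the constant. To prove the bound, let $x$ be an internally stable PCLE for $C$ and suppose that
\begin{equation}\label{eq:contra}
X>3\XN .
\end{equation}
Write $A=A_C$ and $F=F_C$, and take $p,\sigma,\omega$ from Proposition \ref{prop:lead}. Then $\omega\le p\le q$.

Fix a member $i$ with $x_i>2v_i$. Abbreviate $y=x_i$, $v=v_i$, $\alpha=\alpha_i$, $g=g_i$ and $a=\alpha/A$. Since $s_i(A\omega)=y>v=s_i(\alpha q)$, we have $A\omega>\alpha q$. Thus \eqref{eq:star} gives $v\ge y\,\alpha q/(A\omega)$, that is,
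\begin{equation}\label{eq:a}
a\le\frac{\omega v}{qy}<\frac12 .
\end{equation}

Let $x'$ be a PCLE for $C\setminus\{i\}$ as in Definition \ref{def:stable}, with total effort $Z$. Put
\[
r=H'(Z),\qquad u=x_i'=s_i(\alpha r),\qquad\delta=X-Z,\qquad\mu=\gamma(Z)/Z .
\]
Internal stability reads
\begin{equation}\label{eq:stab}
\alpha\,[H(X)-H(Z)]\ge g(y)-g(u).
\end{equation}
The remaining members supply $x_j'=s_j((A-\alpha)\omega')$, where
\begin{equation}\label{eq:omegaprime}
1\le\frac r{\omega'}\le1+\mu(u+\phi)
\end{equation}
for some $\phi\in[0,F(r)]$ such that $\phi/r$ is a supergradient of $F$ at $r$. To see this for $|C|\ge3$, apply Proposition \ref{prop:lead}. A supergradient of $F_{C\setminus\{i\}}$ at $r$ is the sum of a supergradient of $F$ and one of $P\mapsto s_i(\alpha P)$. Both functions vanish at zero, so these supergradients are at most $F(r)/r$ and $u/r$, respectively. For $|C|=2$ the profile $x'$ is the Nash equilibrium, and we take $\omega'=r$ and any supergradient.

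\begin{claim}\label{cl:A}
We have $0<u\le\frac23\delta$ and $u+\phi\le\min\{Z,X/3\}$.
\end{claim}

\noindent\textbf{Proof of Claim \ref{cl:A}:}
Clearly $u>0$ and $u+\phi\le u+F(r)\le Z$. If $Z<\XN$, then $Z<X/3$ and $\delta>2X/3$, and the claim follows. If $Z\ge\XN$, then $r\le q$. Hence $u+F(r)\le\XN<X/3$ and $u\le v<y/2$. Concavity of $H$, \eqref{eq:stab} and Proposition \ref{prop:cost}(a) now give
\[
r\delta\ge H(X)-H(Z)\ge r\,\frac{y^2-u^2}{2u}\ge\tfrac32\,ru .
\]
This proves the claim.

\medskip
In particular $Z<X$ and $r\ge p$. As $\gamma$ is non-decreasing, $t\mapsto\log H'(Z+t)+\gamma(Z)\log(Z+t)$ is non-increasing on $[0,\delta]$. Therefore
\begin{equation}\label{eq:major}
H'(Z+t)\le r\,\psi(t)\quad\text{for }0\le t\le\delta,\qquad\text{where }\psi(t)=(1+t/Z)^{-\mu Z}.
\end{equation}
We shall also use the elementary inequality
\begin{equation}\label{eq:log}
\log\frac XZ\ge\frac{2\delta}{X+Z}.
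\end{equation}

\begin{claim}\label{cl:B}
The exit does not lower the effective price: $\omega'\ge\omega$.
\end{claim}

\noindent\textbf{Proof of Claim \ref{cl:B}:}
If $r>p$, then $\sigma\ge\phi/r$ by concavity of $F$. If $r=p$, then $H'$ is constant on $[Z,X]$ and $\mu=0$. In both cases \eqref{eq:omega} and $\gamma(X)\ge\mu Z$ give $r/\omega\ge r/p+\mu\phi Z/X$. By \eqref{eq:major} and \eqref{eq:log},
\[
\frac rp\ge\Bigl(\frac XZ\Bigr)^{\mu Z}\ge1+\mu Z\log\frac XZ\ge1+\mu\,\frac{2Z\delta}{X+Z}.
\]
Put $z=Z/X\in(0,1)$. In view of \eqref{eq:omegaprime}, the inequality $r/\omega\ge r/\omega'$ follows once we show that
\begin{equation}\label{eq:z}
\frac{u+\phi(1-z)}{X}\le\frac{2z(1-z)}{1+z}.
\end{equation}
We bound the left-hand side using Claim \ref{cl:A}.
\begin{itemize}
\item For $z\le\frac13$ it is at most $z$. This suffices because $2(1-z)\ge1+z$.
\item For $\frac13\le z\le\frac12$ it is at most $\frac13$. This suffices because $6z(1-z)-(1+z)=(3z-1)(1-2z)\ge0$.
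\item For $z\ge\frac12$ we write it as $[uz+(u+\phi)(1-z)]/X\le\frac13(1-z)(2z+1)$. This suffices because $6z-(2z+1)(1+z)=(2z-1)(1-z)\ge0$.
\end{itemize}
This proves \eqref{eq:z} and the claim.

\medskip
Let $U=Z-u$ be the effort of all other players after the exit, and let $L=X-y-U$ be the amount by which their effort has fallen. By Claim \ref{cl:B} and \eqref{eq:star}, each remaining member supplies $x_j'\ge(1-a)x_j$. Each player outside $C$ supplies $x_j'\ge x_j$, since $r\ge p$. Together with \eqref{eq:a} this gives
\begin{equation}\label{eq:U}
U\ge(1-a)(X-y)\ge\tfrac12(X-y)\qquad\text{and}\qquad L\le a(X-y)\le2aU\le2aZ .
\end{equation}

\begin{claim}\label{cl:C}
The exit leaves total effort at or above the Nash level: $Z\ge\XN$.
\end{claim}

\noindent\textbf{Proof of Claim \ref{cl:C}:}
Suppose that $Z<\XN$. Then $r\ge q$, and $\xi=\XN-U$ satisfies $\xi>u\ge v$. By \eqref{eq:U},
\[
y\ge X-2U=(X-2\XN)+2\xi .
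\]
Thus $\xi<y$ is a feasible effort, and $y^2-\xi^2>4\xi(X-2\XN)$. Since $u$ is a best response to $U$, we have $\pi_i(x)\ge\pi_i(x')\ge\alpha H(\XN)-g(\xi)$. Concavity of $H$ and Proposition \ref{prop:cost}(a) then yield
\[
q(X-\XN)\ge\frac{g(y)-g(\xi)}{\alpha}\ge q\,\frac{y^2-\xi^2}{2v}\ge q\,\frac{y^2-\xi^2}{2\xi}>2q(X-2\XN).
\]
This contradicts \eqref{eq:contra} and proves the claim.

\medskip
We now know that $\omega\le\omega'\le r\le q$. So $\omega_i=\omega'$ is admissible in Proposition \ref{prop:budget}. The corresponding retaliation is $R_i=\omega'M$, where $M=\sum_{j\in C\setminus\{i\}}(x_j-x_j')$.

\begin{claim}\label{cl:D}
We have $R_i\ge2q(y-2v)$.
\end{claim}

\noindent\textbf{Proof of Claim \ref{cl:D}:}
Put
\[
d=y-u,\qquad\tau=\frac{2q(y-2v)}r>0,\qquad D=\int_0^\delta\psi(t)\,dt,\qquad\ell=1-\psi(\delta)\ge0 .
\]
Then $\delta=d+L$, and $d>y/2>u$ because $u\le v$. By \eqref{eq:omegaprime} it is enough to prove that
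\begin{equation}\label{eq:goal}
M\ge\tau\,(1+\mu u+\mu\phi).
\end{equation}

Since $(y-3v)^2\ge0$, we have $(y-v)^2/(2v)\ge2(y-2v)$. Hence \eqref{eq:major}, \eqref{eq:stab} and Proposition \ref{prop:cost}(b) give $rD\ge H(X)-H(Z)\ge r(d+\tau)$. The function $\psi$ is convex with $\psi(0)=1$, so $D\le\delta-\delta\ell/2$. Thus
\begin{equation}\label{eq:L}
d+\tau\le D\le\delta\qquad\text{and}\qquad L\ge\tau+\tfrac12\delta\ell .
\end{equation}
By the choice of $\phi$ and by \eqref{eq:major}, the players outside $C$ raise their effort by $F(r)-F(p)\ge\phi(1-p/r)\ge\phi\ell$. It follows that
\[
M=L+F(r)-F(p)\ge\tau+\tfrac12\delta\ell+\phi\ell .
\]
To obtain \eqref{eq:goal} it remains to show that $\ell\ge\mu\tau$ and $\frac12\delta\ell\ge\mu u\tau$.

The functions $\psi(t)$ and $1/(Z+t)$ are both non-increasing. Chebyshev's integral inequality, \eqref{eq:log} and \eqref{eq:L} therefore give
\[
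\ell=\mu Z\int_0^\delta\frac{\psi(t)}{Z+t}\,dt\ge\mu Z\,\frac D\delta\,\log\frac XZ\ge\mu\,\frac{2Z(d+\tau)}{2Z+\delta}.
\]
So the two remaining inequalities follow, respectively, from
\begin{equation}\label{eq:two}
\tau\delta\le2dZ\qquad\text{and}\qquad u\tau(2Z+\delta)\le\delta Z(d+\tau).
\end{equation}

By \eqref{eq:L}, \eqref{eq:U} and \eqref{eq:a} we have $\tau\le L\le2aZ\le Z$. By \eqref{eq:a} and $\omega\le r$,
\[
a\tau\le\frac{2v(y-2v)}y\le\frac y4\le\frac d2 .
\]
Hence $\tau\delta=\tau d+\tau L\le dZ+2a\tau Z\le2dZ$, which is the first inequality in \eqref{eq:two}. For the second, we use $d\ge u$, $Z\ge\tau$ and $Z\ge u$ to get
\[
\tfrac12\delta(d+\tau)\ge\tfrac12(d+\tau)^2\ge2d\tau\ge2u\tau\qquad\text{and}\qquad\tfrac12Z(d+\tau)\ge u\tau .
\]
Multiply the former by $Z$ and the latter by $\delta$, and add. This proves \eqref{eq:two} and the claim.

\medskip
We can now finish the proof. Apply Proposition \ref{prop:budget}, choosing $\omega_i$ as above for each member with $x_i>2v_i$ and $\omega_i=\omega$ for the other members. By Claim \ref{cl:D},
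\[
2q\sum_{i\in C}(x_i-2v_i)_+\le\sum_{i\in C}(R_i)_+\le q\sum_{i\in C}\bigl[v_i+(x_i-2v_i)_+\bigr].
\]
Hence $\sum_{i\in C}(x_i-2v_i)_+\le\sum_{i\in C}v_i$, and so $\sum_{i\in C}x_i\le3\sum_{i\in C}v_i$. Each $j\notin C$ supplies $s_j(\alpha_jp)\le v_j$. Therefore $X\le3\XN$, contradicting \eqref{eq:contra}.
\end{proof}

\paragraph{The paradox of cooperation}
The bounds on effort imply bounds on welfare, which by our normalisation is measured from the situation in which nobody exerts effort.

\begin{corollary}\label{cor:paradox}
Consider a voluntary coalition structure in a CMC game, or an internally stable PCLE in a Marshallian game. With $\eta=\alpha_n/A_N$, its expected welfare satisfies
\[
\E\,W\le\frac{6}{2-\eta}\,\WN .
\]
In particular, if $\WS=G\cdot\WN$ with $G>1$, then the realised share of the gains from cooperation is
\[
\frac{\E\,W-\WN}{\WS-\WN}\le\frac5{G-1}.
\]
\end{corollary}

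\begin{proof}
By Jensen's inequality and Theorem \ref{thm:sim}(a) or \ref{thm:lead}, $\E\,W\le A_NH(3\XN)\le3A_NH(\XN)$. By Proposition \ref{prop:cost}(a), $\sum_ig_i(v_i)\le\frac12\alpha_nq\XN\le\frac12\alpha_nH(\XN)$. Hence $\WN\ge(1-\eta/2)A_NH(\XN)>0$. This gives the first assertion, and the second follows from $\eta<1$.
\end{proof}

The limiting factor three, for $\eta\to0$, is best possible. The $n/3$ coalitions of three in Section \ref{sec:lq} achieve $W/\WN=(6n-9)/(2n-1)$.

\subsection{When leadership overturns the paradox}

Theorem \ref{thm:sim} does not use the Marshallian condition, so one might expect it to be dispensable in Theorem \ref{thm:lead}. In fact, without it there is no finite bound at all.

\begin{theorem}\label{thm:escape}
For every $G>1$ there is a CMC game with quadratic costs, individual capacities and a smooth, strictly increasing benefit function such that:
\begin{enumerate}
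\item[(a)] under leadership the grand coalition is strictly stable, in the sense that $\pi_i(x^{\mathrm{SO}})>\pi_i(x')$ for every $i\in N$ and every PCLE $x'$ for $N\setminus\{i\}$;
\item[(b)] $\XS>G\cdot\XN$ and $\WS>G\cdot\WN$.
\end{enumerate}
\end{theorem}

In the construction, the marginal benefit falls steeply just before the social optimum is reached. After an exit, the coalition retreats to where the marginal benefit is high, so that the leaver works harder. A retreat of length $\epsilon$ from a smooth optimum costs the coalition only a term of order $\epsilon^2$. It is therefore worthwhile even against a leaver whose extra effort is of order $\epsilon^2$, and that leaver faces a fall in total effort of order $\epsilon$.

\begin{proof}
Take an integer $k\ge10$ with $k\ge9G$, and let $\epsilon=k^{-2}$. There are two types of players.
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
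 & Number & $\alpha_i$ & $g_i(x)$ & $Q_i$\\
\hline
Large & $2$ & $1$ & $x^2/2$ & $3$\\
Small & $k^4$ & $k^{-5}$ & $x^2/(2k)$ & $k^{-3}$\\
\hline
\end{tabular}
\end{center}
Put $A=A_N=2+1/k$, $T=2A+k$ and $T_0=T-\epsilon-\epsilon^2/2$, so that $T_0>k+4$. Let $H$ be smooth and concave with $H(0)=0$, with $H'=3$ on $[0,T_0]$, and with $H'=1$ on $[T-\epsilon,\infty)$. For $c=H(T)-T$ we then have
\begin{equation}\label{eq:H}
H(X)\le c+X\quad\text{for all }X\ge0,\qquad H(T_0)\ge c+T_0-\epsilon^2 .
\end{equation}

At a marginal benefit $p\in[1,3]$, a large player on her own supplies $p$ and a small player supplies $p\epsilon^2$. By Proposition \ref{prop:sim}, $\XN=9$, and hence $\WN\le27A$. In the social optimum the marginal benefit is $1$, each large player supplies $A$, and each small player is at capacity. Thus $\XS=T>k$ and
\[
\WS\ge3AT_0-A^2-\tfrac12k^{-3}>3Ak .
\]
This proves (b).

For (a), let player $i$ leave. The remaining coalition has weight $A'=A-\alpha_i\in(1,3)$ and contains $\nu\in\{1,2\}$ large players. Let
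\[
\Pi=\max\Bigl\{A'\Bigl(c+\sum_{j\ne i}x_j\Bigr)-\sum_{j\ne i}g_j(x_j)\ \Big|\ 0\le x_j\le Q_j\text{ for }j\ne i\Bigr\}.
\]
The maximum is attained when the small members are at capacity and the large members supply $A'$. Take any PCLE $x'$ for $N\setminus\{i\}$, with total effort $Z$. By \eqref{eq:H}, the coalition's payoff at $x'$ is at most $\Pi+A'x_i'$.

The coalition could instead keep its small members at capacity and let each large member supply $\xi$, chosen so that the coalition's effort totals $T_0-s_i(3\alpha_i)$. The values computed below lie in $[0,3]$, so this is feasible. By \eqref{eq:follow}, total effort is then $T_0$. By \eqref{eq:H}, the coalition earns at least
\[
\Pi+A'\bigl(s_i(3\alpha_i)-\epsilon^2\bigr)-\tfrac\nu2(\xi-A')^2 .
\]
Since $x'$ is optimal for the coalition and $\nu/(2A')\le1$, we conclude that
\begin{equation}\label{eq:exit}
x_i'\ge s_i(3\alpha_i)-\epsilon^2-(\xi-A')^2 .
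\end{equation}

Suppose that $i$ is small. Then $s_i(3\alpha_i)=3\epsilon^2$ and $2\xi=T_0-(k-k^{-3})-3\epsilon^2$, so
\[
|\xi-A'|=\bigl|k^{-5}+\tfrac12k^{-3}-\tfrac12\epsilon-\tfrac74\epsilon^2\bigr|<\epsilon .
\]
By \eqref{eq:exit}, $x_i'>\epsilon^2$. Hence $H'(Z)>1$ and $Z<T-\epsilon$. Player $i$ loses a benefit of more than $\alpha_i\epsilon=k^{-7}$, and saves a cost of at most $g_i(Q_i)=\frac12k^{-7}$.

Suppose that $i$ is large. Then $s_i(3\alpha_i)=3$ and $\xi=T_0-k-3$, so
\[
|\xi-A'|=\bigl|k^{-1}-\epsilon-\tfrac12\epsilon^2\bigr|<k^{-1}.
\]
By \eqref{eq:exit}, $x_i'>3-\epsilon^2-\epsilon>A$. Again $H'(Z)>1$, so $Z<T$. Player $i$ now works more than in the social optimum and enjoys a smaller benefit.

In both cases leaving is strictly unprofitable.
\end{proof}

In these games every voluntary coalition structure under simultaneous moves has expected total effort at most $27$, by Theorem \ref{thm:sim}(a). Under leadership the same players sustain the social optimum, with total effort above $k$, without any transfers.

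\end{document}
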